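# Tracking Influential Nodes under a Deadline: Conditionally Tight Bounds for Growing and Shrinking Networks with Exponential Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang, Pei and Chen track the influential nodes of a dynamic network, with additive error $\epsilon n$, by maintaining random RR sets. They ask whether this can be done efficiently for continuous-time diffusion, where influence must arrive before a deadline $\tau$. We answer the question for exponential delays on networks that only grow or only shrink, assuming the Online Matrix–Vector (OMv) conjecture. For constant $\epsilon$, the optimal amortized time is $n^{1/2\pm o(1)}$ at every edge density. This holds both for a threshold $\theta n$ with fixed $\epsilon<\theta<1$ and for the top $k$ nodes with fixed $k$. Keeping even one RR set exact for given sampled delays costs $n^{1-o(1)}$ per operation on dense networks. When the weight entering each node is bounded, our algorithm takes amortized time $(1+\tau)n^{o(1)}$, and we show that the exponent of $\tau$ cannot be lowered. The upper bounds are unconditional and hold for streams fixed in advance.

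## 1. Introduction

Many applications care about influence only if it arrives in time. Suppose that a news service recommends accounts to a new user. A useful account is one whose posts reach many people while they are still news. The continuous-time diffusion model [3, 4] captures this by giving each edge a random delay and counting the nodes reached before a deadline $\tau$.

Yang et al. [1] showed how to track influential individuals under the linear threshold (LT) and independent cascade (IC) models. They report every node whose influence reaches a threshold, or is among the top $k$, and no node that falls short by more than $\epsilon n$. They leave the continuous-time model open, and identify the updating of RR sets under the time constraint as the main obstacle.

To isolate the cost of the deadline, we study *monotone* streams, in which weights only increase or only decrease. On a growing IC network an RR set only grows, so polling takes polylogarithmic amortized time for constant $\epsilon$. We show that a deadline makes the cost polynomial, and we determine the exponent.

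Throughout, delays are exponential. Let $m$ be the size of the network and its stream, and let $W$ bound the total weight entering a node. Table 1 lists our results for constant $\epsilon$ and streams of polynomial length.

| Task | Amortized time | Theorems |
|---|---|---|
| Tracking, $m=\Theta(n^\beta)$, any $\beta\in[1,2]$ | at least $n^{1/2-\eta}$ | 2, 5 |
| Tracking, $W=O_\eta(1)$, $\tau\le n^c$, fixed $c\le c_0(\eta)$ | at least $n^{(1-\eta)c}$ | 3, 5 |
| Tracking, any monotone stream fixed in advance | at most $\min\{\sqrt n,\,1+W\tau\}\,n^{o(1)}$ | 4, 5 |
| One exact RR set for given sampled delays | at least $m^{1/2-\eta}$ | 1 |

*Table 1: Results. The lower bounds assume OMv and hold for every $\eta>0$. Those for tracking concern a threshold $\theta n$ with fixed $\epsilon<\theta<1$, or a fixed $k$.*

The lower bounds for tracking apply to all algorithms, whether or not they use polling. The hard networks are acyclic and have unit weights.

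The main difficulty is noise. Known lower bounds for dynamic distances encode answers in tiny differences of length, and random delays erase such differences. The cost of tracking turns out to depend on how precisely a network of random delays can measure time. A path of $n$ edges has relative precision $n^{-1/2}$, and no network on $n$ nodes does better. For short deadlines a path is far from optimal. We construct networks of bounded in-degree and size $\mathrm{poly}(\tau)$ whose passage time has mean about $\tau$ and standard deviation at most $\tau^\eta$.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 studies the updating of RR sets. Sections 5 and 6 treat threshold and top-$k$ tracking, and Section 7 concludes.

## 2. Related Work

Polling is due to Borgs et al. [5], and Tang et al. [6] applied it to static continuous-time networks. RR sets were made dynamic in [1, 2, 7], for models without a deadline.

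Peng [8] studied influence maximization under IC and LT. He obtained amortized time $k\cdot\mathrm{poly}(\log n,1/\epsilon)$ on growing networks. He also proved an $n^{1-o(1)}$ lower bound under the Strong Exponential Time Hypothesis when insertions and deletions are mixed. That bound does not apply to monotone streams. We know of no earlier lower bound for continuous-time tracking on such streams.

Our reductions attach a matrix to a long path at moving positions. This layout comes from the lower bounds of Roditty and Zwick [10] and Henzinger et al. [9] for exact distances with deterministic lengths. Theorem 1 is a direct adaptation of it. Theorems 2, 3 and 5 must also survive averaging over the delays.

Liu [13] maintained approximate single-source distances under insertions in almost-linear time, and Cui et al. [14] did so for both insertions and deletions. Our Lemma 2 is a result of this kind, and we claim no novelty for it. We derive it from the data structures of [11, 12] because we need the cost to be linear in the inverse precision, even at polynomially small precision. Reading distances from auxiliary edges is Liu's idea.

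Lemma 6 uses Kulkarni's Markov chain [15] and is in the spirit of the theorem of Aldous and Shepp [16] on the Erlang distribution. Our series–parallel construction is inspired by Valiant's amplification [17] and by hierarchical lattices [18]. Our estimator uses multilevel Monte Carlo [19].

## 3. Preliminaries

### 3.1 Continuous-Time Diffusion Model

A network is a directed graph $G=\langle V,E,w\rangle$ with $n$ nodes. Edge $e$ has an independent exponential delay of rate $w_e$, and weight zero means that the edge is absent. Let $d(u,v)$ be the shortest-path distance under these delays. The *influence* of $u$ is
$$I_u=\sum_{v\in V}\Pr[d(u,v)\le\tau].$$
We write $I^k$ for the $k$-th largest influence.

A *poll* picks a uniformly random root $v$ and samples the delays. Its *RR set* is $\{u:d(u,v)\le\tau\}$, which contains $u$ with probability $I_u/n$.

### 3.2 Influence in Dynamic Networks

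As in [1], the network receives a stream of edge weight updates, fixed in advance and revealed one at a time. An instance is *growing* if all updates are increases, and *shrinking* if all are decreases. In a *unit-weight* instance every weight is always 0 or 1.

A set is *valid* for threshold $T$ if it contains every $u$ with $I_u\ge T$ and no $u$ with $I_u<T-\epsilon n$. For top-$k$ tracking, $T$ is replaced by the current $I^k$. A *tracker* answers membership queries. At each fixed time, with probability at least $2/3$, its answers must agree with some valid set.

The *size* $m$ of an instance is a known bound on the total number of nodes, initial edges, updates and queries. Total time includes initialization, and amortized time is total time divided by $m$. Our algorithm counts arithmetic operations and random draws at unit cost. The notation $\tilde O$ hides logarithmic factors.

### 3.3 Two Tools

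The OMv conjecture [9] states that an $N\times N$ Boolean matrix cannot be multiplied online by $N$ vectors in time $O(N^{3-\eta})$, with error probability at most $1/3$, for any $\eta>0$. We use the following consequence.

**Fact 1 ([9]).** *An algorithm receives an $N\times N$ Boolean matrix $A$ and then $N$ pairs of sets $X,Y\subseteq[N]$. Before seeing the next pair, it must decide whether $A_{xy}=1$ for some $x\in X$, $y\in Y$. Under OMv, for every $\eta>0$, this is impossible in total time $O(N^{3-\eta})$ with error probability at most $1/3$.*

It suffices to answer each pair correctly with probability $0.6$, since we can take the majority of $O(\log N)$ independent runs. By Markov's inequality, bounds on expected time also suffice.

We call a random variable *log-concave* if it has a log-concave density. Exponential variables are log-concave.

**Fact 2 (standard; see [20, Section 5]).**

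1. *Sums of independent log-concave variables are log-concave. If $G$ is the distribution function of a log-concave variable, then $G$ and $1-G$ are log-concave.*
2. *A log-concave variable with standard deviation $s$ has density at most $1/s$.*
3. *There is an absolute constant $C$ such that a sum $Y$ of $j$ independent log-concave variables, each with standard deviation at most $s$, satisfies*
$$\Pr\big[|Y-\mathbb EY|>Cs(\sqrt{jt}+t)\big]\le 2e^{-t}\qquad(t>0).$$

Item 3 is Bernstein's inequality combined with the exponential tails of log-concave laws. By item 1, the minimum of $\nu$ independent copies of a log-concave variable is log-concave, since its density is $\nu G'(1-G)^{\nu-1}$.

## 4. Updating RR Sets

The direct extension of [1] samples each delay once and keeps the resulting RR set exact. We first show that this is expensive. We then relax the boundary of the set.

### 4.1 Exact RR Sets

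All our lower bounds use one family of networks.

A *line* is an acyclic unit-weight graph with *junctions* $c_{-3q},\dots,c_{3q}$, where $c_j$ reaches $c_l$ if and only if $j\le l$. Its other nodes are *inner nodes*. Each inner node has an *exit*: the junction met first by every path from that node to a junction. A junction is its own exit. The *path line* with spacing $\lambda$ is a single path with $\lambda$ edges between consecutive junctions.

Given a line and an $N\times N$ matrix $A$ with $N\ge q$, the *test network* adds *side nodes* $a_1,\dots,a_N,b_1,\dots,b_N$. It has an edge $(a_x,b_y)$ whenever $A_{xy}=1$. For $1\le i\le q$, the possible edges $(c_{-i},a_x)$ and $(b_y,c_i)$ are the *taps of level $i$*. All edges have weight 1.

One test network serves $q$ pairs from Fact 1. When $(X,Y)$ is served in *round* $i$, no tap above level $i$ is present. The taps present at level $i$ are exactly those with $x\in X$ and $y\in Y$.

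- A growing instance starts without taps and runs rounds $1,\dots,q$.
- A shrinking instance starts with all taps and runs rounds $q,\dots,1$.

Either way there are $O(qN)$ updates. A round is *positive* if the answer for its pair is yes, and *negative* otherwise. The next fact is immediate from the construction.

**Fact 3.** *In round $i$, a path between line nodes leaves the line at most once. It does so by a detour through side nodes from some $c_{-j}$ to some $c_l$, with $1\le j,l\le i$. A detour with $j=l=i$ exists if and only if the round is positive.*

In the *exact RR set problem*, the algorithm is given a root and a deadline. Every edge comes with its independently sampled delay. The algorithm must answer each membership query about the RR set correctly with probability at least $2/3$. Rounding the delays to $O(\log n)$ bits does not affect the following proof.

**Theorem 1.** *Assume OMv, and fix $\beta\in[1,2]$ and $\eta>0$. No algorithm solves the exact RR set problem in expected total time $O(n^{3\beta/2-\eta})$ on all acyclic unit-weight growing instances with $m=O(n^\beta)$. The same holds for shrinking instances.*

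*Proof.* Take $q=N=\lfloor n^{\beta/2}/\ln^4n\rfloor$ and the path line with $\lambda=\lceil\ln^3n\rceil$. Pad the test network to $n$ nodes with isolated nodes. The root is $c_{3q}$, and $\tau=3.5q\lambda$.

With probability $1-o(1)$, every delay is at most $D=10\ln n$, and every stretch between consecutive junctions takes time in $[0.9\lambda,1.1\lambda]$. Assume that this holds.

The reduction samples the delays itself, so it knows the time $L(u)$ from each line node $u$ to the root along the line. In round $i$, put $S_i=L(c_{-i})-L(c_i)$. Let $u$ be the earliest line node with $L(u)-S_i\le\tau-3D$.

The node $c_{-i}$ satisfies this inequality, because $L(c_i)\le3.3q\lambda$. The node $c_{-3q}$ does not, because $L(c_{-3q})-S_i\ge3.6q\lambda$. So $u$ is at or before $c_{-i}$ and has a predecessor that violates the inequality. Hence $L(u)-S_i>\tau-4D$.

In a positive round, a three-edge detour gives $d(u,c_{3q})\le\tau$. In a negative round, every path skips at least one stretch fewer, so $d(u,c_{3q})>\tau-4D+0.9\lambda>\tau$. One query therefore decides each round. Since $n^{3\beta/2}=\tilde O(N^3)$, the assumed running time contradicts Fact 1. ∎

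### 4.2 Relaxed RR Sets

A *$\xi$-relaxed RR set* with root $v$ is any set $R$ with
$$\{u:d(u,v)\le\tau\}\subseteq R\subseteq\{u:d(u,v)\le(1+\xi)\tau\}.$$

To maintain one, reverse all edges and write $d(u)$ for the distance from the root. Put $P=8\log_2(4m)+9$. Rescale time so that $\xi\tau=4P$, and set $\Lambda=(1+\xi)\tau$.

We build a multigraph $H$ on $V$ and a new source $o$, with lengths $\ell$ and a reference flow $f^0$.

- Each network edge $(y,z)$ has its delay clipped to $[1/n,\Lambda]$ as its length, and has $f^0=1$. It comes with a companion edge $(o,y)$ of length $\Lambda$ and $f^0=2$.
- Each $u\in V$ has a *guard edge* $(o,u)$ of length $\Lambda$ and $f^0=1$.
- One edge of length $1/n$ and $f^0=1$ leads from $o$ to the root.

A decrease of a delay inserts a new parallel edge with its companion. An increase raises a length, and a deleted edge gets length $\Lambda$. Thus $H$ has at most $4m$ edges, and the net inflow of $f^0$ at each $u\in V$ equals its in-degree $\deg(u)$ in $H$. The distance $d_H(u)$ from $o$ satisfies
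$$\min\{d(u),\Lambda\}\le d_H(u)\le d(u)+1.\tag{1}$$

For a potential $\phi$ with $\phi(o)=0$, the *slack* of $e=(y,z)$ is $\sigma_e=\ell_e+\phi(y)-\phi(z)$.

**Lemma 1.** *Suppose that all slacks are nonnegative, and that a flow $f\ge0$ has net inflow $\deg(u)$ at each $u\in V$. Suppose that each edge satisfies $f_e\sigma_e\le4$, or $f_e\le1/2$, or $\sigma_e\le1/n$. Then $0\le d_H(u)-\phi(u)\le P$ for all $u$.*

*Proof.* The difference $d_H(u)-\phi(u)$ is the distance from $o$ to $u$ under $\sigma$, so it is nonnegative. Obtain $\sigma'$ by replacing all slacks of at most $1/n$ by zero, and let $r(u)$ be the distance under $\sigma'$. Then $d_H(u)-\phi(u)\le r(u)+1$, and $f_e\min\{8,\sigma'_e\}\le4$ on every edge.

For $t\ge0$, let $B(t)=\sum_{u:r(u)>t}\deg(u)$ and $\pi(u)=\min\{8,\max\{0,r(u)-t\}\}$. Along an edge $e=(y,z)$, the function $\pi$ rises by at most $\min\{8,\sigma'_e\}$, and it rises only if $r(z)>t$. Therefore
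$$8B(t+8)\le\sum_u\deg(u)\pi(u)=\sum_{e=(y,z)}f_e\big(\pi(z)-\pi(y)\big)\le4B(t).$$
Since $B(0)\le4m$ and every node of $V$ has positive in-degree, $r(u)\le8(\log_2(4m)+1)$ for all $u$. ∎

The *cycle space* of $H$ consists of its circulations. The *cut space* consists of the vectors of potential differences along edges. They are orthogonal complements. We state two published data structures in a common form.

**Fact 4** ([11, Theorem 3.8], restated in [13, Theorem 4], for cycles; [12, Theorem 5.4] for cuts). *Let $\mathcal X$ be the cycle space or the cut space of a graph of size $O(m)$. Each edge carries numbers $g_e$ and $\omega_e>0$, with $|g_e|$, $\omega_e$ and $1/\omega_e$ polynomially bounded. There is $\kappa=m^{-o(1)}\le1$ such that, for $\rho=\kappa/20$, a deterministic structure stores an edge vector $x$ implicitly and supports the following operations in amortized time $m^{o(1)}$.*

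1. *A **step** either adds to $x$ some $\Delta\in\mathcal X$ with $\sum_e\omega_e|\Delta_e|\le\rho$ and $\langle g,\Delta\rangle\le-\kappa\rho$, or certifies that $\langle g,\Delta\rangle\ge-\frac12\sum_e\omega_e|\Delta_e|$ for all $\Delta\in\mathcal X$. It reports some edges with their values. These include every edge whose value has moved by more than $\rho/\omega_e$ since it was last reported or set.*
2. *The numbers $g_e,\omega_e$ of a reported edge can be reset.*
3. *In the cycle case, an edge can be inserted with a given value. In the cut case, $x_e,g_e,\omega_e$ can be read and overwritten for any edge.*

The cited structures store a flow and a node potential, respectively. Our $x$ is the corresponding edge vector plus an explicit offset. Parallel edges can be subdivided, and the structure can be rebuilt after every $m$ operations.

**Lemma 2.** *On a monotone stream, for $m^{-O(1)}\le\xi\le1$, a $\xi$-relaxed RR set can be maintained explicitly in total time $m^{1+o(1)}/\xi$. The procedure is deterministic given the root and the delays.*

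*Proof.* On a growing stream, let $\mathcal X$ be the cycle space, start from $x=f^0$, and put $c=\ell$. On a shrinking stream, let $\mathcal X$ be the cut space, start from $x=\ell$, and put $c=f^0$. In the first case a new edge enters with $x_e=f^0_e$. In the second case a length increase is added to $x_e$. So $x$ is always a flow with the required inflows, or a slack vector, respectively.

We decrease the function
$$F(x)=\sum_e\Big(c_ex_e+\frac1{nx_e}-\ln x_e\Big).$$
Its partial derivatives are $c_e-h(x_e)$, where $h(t)=1/t+1/(nt^2)$. Let $\tilde x_e$ be the value last reported or set. We keep $\omega_e=h(\tilde x_e)$ and $g_e=c_e-\omega_e$. Initially and after each update, we take steps until a certificate is returned.

*Running time.* Since $\omega_e\ge1/\tilde x_e$, we have $|x_e-\tilde x_e|\le\rho\tilde x_e$ before a step and $|x_e-\tilde x_e|\le2\rho\tilde x_e$ during it. So $x$ stays positive, and $|h(x_e)-\omega_e|\le5\rho\omega_e$ throughout the step. Each step therefore lowers $F$ by at least $\kappa\rho-5\rho^2=m^{-o(1)}$.

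Each term of $F$ starts at $O(\Lambda)$, and length increases add at most $\Lambda$ to it in total. Since $c_e\ge1/n$, each term is at least $x_e/(2n)+1/(nx_e)-\ln(2n)$. It follows that $x_e$ and $1/x_e$ stay polynomially bounded. It also follows that there are at most $m^{1+o(1)}\Lambda=m^{1+o(1)}/\xi$ steps.

*Correctness.* By linear programming duality, a certificate implies that some $y\in c+\mathcal X^\perp$ has $\omega_e/2\le y_e\le3\omega_e/2$ on every edge. One of $x,y$ is then a positive flow with the required inflows, and the other is a positive slack vector $\sigma$. If $x_e>1/n$, then
$$x_ey_e\le1.05\cdot1.5\cdot(1+1.05)<4.$$
Hence Lemma 1 applies. The guard edge $e$ of $u$ has slack $\Lambda-\phi(u)$, so
$$\Lambda-d_H(u)\le\sigma_e\le\Lambda-d_H(u)+P.$$

Let $\hat\sigma_u$ be $\omega_e$ in the cycle case and $\tilde x_e$ in the cut case. In both cases $\hat\sigma_u/2\le\sigma_e\le3\hat\sigma_u/2$. We maintain $R=\{u:\hat\sigma_u>2P\}$.

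If $u\in R$, then $\sigma_e>P$. So $d_H(u)<\Lambda$, and $d(u)<\Lambda$ by (1). Conversely, if $d(u)\le\tau$, then $\sigma_e\ge4P-1>3P$, and so $u\in R$. ∎

## 5. Tracking Threshold-based Influential Nodes

A tracker reports on expectations, so a reduction can no longer choose its query by looking at the delays. It needs a line whose passage times are predictable.

### 5.1 A Lower Bound in the Number of Nodes

Call a line *$\lambda$-accurate* if $\lambda\ge\ln^3n$ and, with probability at least $1-n^{-3}$, the distances inside the line satisfy
$$|d(c_j,c_l)-(l-j)\lambda|\le\lambda/100\quad\text{for all }j<l.\tag{2}$$

Take a test network with $o(n)$ nodes on such a line. For use in Section 5.2, we allow paths through side nodes to have $O(\log n)$ edges. A *pendant* of a node is a new out-neighbor with no other edges. Bring the number of nodes up to $n$ with pendants of $c_{3q}$, which we call the *audience*. Set
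$$\tau=(4q+\tfrac12)\lambda,\qquad p_i=c_{-q-2i}.$$

Let $\mathcal G$ be the event that (2) holds and all delays are at most $10\ln n$. For large $n$, we have $\Pr[\mathcal G]\ge1-n^{-2}$. On $\mathcal G$, any pendant edge and any path through side nodes takes time at most $\lambda/100$.

**Lemma 3.** *In round $i$ the following hold.*

1. *The junctions $c_0,\dots,c_{3q}$ have influence $n-o(n)$.*
2. *If the round is positive, $p_i$ has influence $n-o(n)$.*
3. *A line node has influence $o(n)$ if its exit precedes $p_i$, or if its exit is $p_i$ and the round is negative.*

*Proof.* It suffices to decide, on $\mathcal G$, whether the audience is reached by the deadline. Item 1 follows from (2).

For item 2, go from $p_i$ to $c_{-i}$, take the detour to $c_i$, and continue to the audience. This takes time at most $(q+i)\lambda+(3q-i)\lambda+4\lambda/100<\tau$.

For item 3, let the exit be $c_j$. By Fact 3, a path from $c_j$ to $c_{3q}$ skips at most $2i$ spacings, and at most $2i-1$ in a negative round. In both cases of item 3, it covers at least $4q+1$ spacings in at most two runs along the line. Its time is at least $(4q+1)\lambda-\lambda/50>\tau$. ∎

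Let $T=\theta n$ with fixed $\epsilon<\theta<1$. By Lemma 3, for large $n$, a valid set contains $p_i$ if and only if round $i$ is positive. Suppose that a test network can be built and tracked in total time $t$. Using a fresh one for every $q$ pairs, we solve the problem of Fact 1 in time
$$\tilde O(tN/q).\tag{3}$$

**Theorem 2.** *Assume OMv, and fix $0<\epsilon<\theta<1$, $\beta\in[1,2]$ and $\eta>0$. No tracker for the threshold $\theta n$ has expected total time $O(n^{\beta+1/2-\eta})$ on all acyclic unit-weight growing instances with $m=O(n^\beta)$. The same holds for shrinking instances.*

*Proof.* We may assume $\eta\le1/2$. Use the path line with
$$\lambda=\lceil\sqrt n\rceil,\qquad q=\lfloor\sqrt n/\ln^2n\rfloor,\qquad N=\lfloor n^{\beta/2}/\ln n\rfloor.$$
The line has $O(n/\ln^2n)$ edges. By Fact 2(3) with $t=10\ln n$ and a union bound, all deviations in (2) are $O(\sqrt{n/\ln n})=o(\lambda)$ with the required probability. So the line is accurate.

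There are $o(n)$ nodes outside the audience, and $m=O(n+N^2)=O(n^\beta)$. The time in (3) is $\tilde O(Nn^{\beta-\eta})=\tilde O(N^3n^{-\eta})$, contradicting Fact 1. ∎

### 5.2 A Lower Bound in the Deadline

A path line supports only about $\sqrt\tau$ rounds. We now build lines that support almost $\tau$ rounds.

A *timer* is an acyclic unit-weight graph with a start and an end, in which every node lies on a path from the start to the end. Its *passage time* is the distance between the two. Series composition adds passage times, and parallel composition takes their minimum. The next lemma shows that a wide parallel composition cancels the noise accumulated in series.

**Lemma 4.** *There is an absolute integer constant $C_1\ge2$ with the following property. Let $X$ be log-concave with mean $\mu$ and standard deviation at most $s$, where $s\ge1$. Let $r\ge3$ be an integer and $\nu=\lceil e^r\rceil$. Take the minimum of $\nu$ independent sums of $r$ independent copies of $X$, and add an independent exponential variable of rate 1. The result is log-concave, has standard deviation at most $C_1s$, and has mean within $C_1rs$ of $r\mu$.*

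*Proof.* Log-concavity follows from Fact 2(1). Let $G$ be the distribution function of one sum. Define $y_1<y_2<y_3$ by
$$G(y_1)=1/\nu,\qquad G(y_2)=e/\nu,\qquad G(y_3)=1/2.$$
By Fact 2(3) with $t=r+2$, all three points are within $O(rs)$ of $r\mu$. Since $\ln G$ is concave,
$$\frac1{y_2-y_1}\ge\frac{\ln(\nu/2)}{y_3-y_1}.$$
As $\ln(\nu/2)\ge r/2$, we get $y_2-y_1=O(s)$, with a constant independent of $r$.

The minimum lies in $[y_1,y_2]$ with probability $(1-1/\nu)^\nu-(1-e/\nu)^\nu\ge1/4$. By Fact 2(2), its standard deviation is at most $4(y_2-y_1)=O(s)$. By Chebyshev's inequality, its mean is within $O(s)$ of that interval. The last variable adds 1 to the mean and to the variance. ∎

**Lemma 5.** *For every $\eta\in(0,1)$ there is a constant $B$ such that the following holds for all large $U$ and all $a\in[U^\eta,U]$. Some timer of in-degree at most $B$ and size at most $U^B$ has a log-concave passage time, with mean within $U^\eta$ of $a$ and standard deviation at most $U^\eta$. It can be constructed in time $U^B$ with failure probability $e^{-\Omega(U)}$.*

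*Proof.* Choose a constant integer $r\ge2C_1$ with $\ln C_1/\ln(r/2)\le\eta/2$. Let $\mathcal T_0$ be a path of $4C_1^2$ edges. To form $\mathcal T_{j+1}$, put $r$ copies of $\mathcal T_j$ in series, put $\nu$ such chains in parallel, and append one edge. Every timer ends with a single edge, so all in-degrees are at most $\nu$.

Let $\mu_j$ be the mean passage time of $\mathcal T_j$, and put $s_j=2C_1^{j+1}$. By Lemma 4 and induction, the standard deviation of $\mathcal T_j$ is at most $s_j$, and
$$\mu_j\ge2C_1s_j,\qquad r\mu_j/2\le\mu_{j+1}\le2r\mu_j.$$

Let $J=\lfloor\log_{r/2}U\rfloor$. Then $\mu_J\ge2U/r$ and $s_J=O(U^{\eta/2})$. The size of $\mathcal T_J$ is $O((2r\nu)^J)=U^{O(1)}$.

Estimate each of $\mu_0,\dots,\mu_J$ within 1 by averaging $U^3$ simulations. By Fact 2(3), this fails with probability $e^{-\Omega(U)}$. Write $a$ greedily as a sum of the estimates, largest first. This uses $O(r)$ terms per level and leaves a remainder $O(1)$.

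Put the corresponding $O(\log U)$ timers in series. The mean is $a\pm O(\log U)$, and the standard deviation is $O(U^{\eta/2}\sqrt{\log U})$. ∎

**Theorem 3.** *Assume OMv. For every $\eta\in(0,1)$ there are constants $W$ and $c_0>0$ such that the following holds for all fixed $c\in(0,c_0]$ and $0<\epsilon<\theta<1$. No tracker for the threshold $\theta n$ has expected total time $O(n^{1+(1-\eta)c})$ on all acyclic unit-weight growing instances with in-degree at most $W$, deadline $\tau\le n^c$ and $m=O(n)$. The same holds for shrinking instances.*

*Proof.* Take $B$ from Lemma 5 with exponent $\eta/4$, and let $c_0=1/(4B+8)$. Put
$$U=n^c,\qquad\lambda=\lceil U^{\eta/2}\rceil,\qquad q=\lfloor U/(7\lambda)\rfloor,\qquad N=\lfloor\sqrt n/\ln n\rfloor.$$
Then $\tau\le n^c$ and $q\le N$.

Chaining $q$ timers would accumulate noise again, so we connect every pair of junctions directly. For each $j<l$, start a timer at $c_j$ with target mean $(l-j)\lambda+\lambda/200$. Its end is a private leaf of a balanced binary in-tree rooted at $c_l$. The inner nodes of this timer and of the tree have exit $c_l$. The line has size $O(q^2U^B)=O(n^{1/4})$, and its construction succeeds with probability $1-o(1)$.

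By Fact 2(3), with probability $1-n^{-\omega(1)}$, every direct connection takes time between $(l-j)\lambda$ and $(l-j)\lambda+\lambda/100$, including its tree edges. The lower estimates add along any path, and the direct connection gives the upper estimate in (2). So the line is accurate.

It remains to bound the other in-degrees. Give each of the nodes $a_x$, $b_y$ and $c_1,\dots,c_q$ a fixed balanced binary in-tree, with one leaf for each matrix edge or tap that may enter it. Redirect those edges to the leaves, and count the new tree nodes as side nodes.

Fact 3 still holds, and paths through side nodes have $O(\log n)$ edges. There are $O(N^2)=o(n)$ side nodes, and $m=O(n)$. All in-degrees are at most $W=\max\{B,4\}$. The time in (3) is
$$\tilde O\big(Nn^{1+(1-\eta)c}/q\big)=\tilde O(N^3n^{-c\eta/2}),$$
contradicting Fact 1. ∎

### 5.3 A Matching Algorithm

Let $W$ bound the total weight entering any node at any time, and put
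$$K=\min\{\sqrt n,\ 1+W\tau\}.$$
If no bound $W$ is known, take $K=\sqrt n$. No network can measure time with relative precision much finer than $1/K$.

**Lemma 6.** *For all nodes $u,v$ and all $\xi>0$, $\ \Pr[\tau<d(u,v)\le(1+\xi)\tau]\le K\xi$.*

*Proof.* By memorylessness, the set of nodes reached from $u$ is a continuous-time Markov chain. From a set $S$, a node $z\notin S$ joins at rate $\sum_{y\in S}w_{yz}\le W$. This bounds the probability by $W\tau\xi$.

For the other bound, condition on the order in which nodes join. If $v$ is reachable, then $d(u,v)$ is a fixed nonnegative linear combination of at most $n$ independent exponential variables of rate 1. Changing their rates to $1+\xi$ changes the probability of $d(u,v)\le\tau$ into the original probability of $d(u,v)\le(1+\xi)\tau$.

The Kullback–Leibler divergence between the two product laws is at most $n(\xi-\ln(1+\xi))\le n\xi^2/2$. By Pinsker's inequality, the two probabilities differ by at most $\xi\sqrt n/2$. ∎

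Thus relaxed RR sets have small bias. We use many coarse sets and correct their bias with a few fine ones.

**Theorem 4.** *Let $1/n\le\epsilon\le1$ and $0<\delta\le1/2$. On a monotone stream fixed in advance, estimates $\hat I_u$ can be maintained in total time*
$$m^{1+o(1)}K\epsilon^{-2}\log(1/\delta).$$
*At any fixed time, with probability at least $1-\delta$, we have $|\hat I_u-I_u|\le\epsilon n/4$ for all $u$. In that event $\{u:\hat I_u\ge T-\epsilon n/2\}$ is valid for every threshold $T$.*

*Proof.* A poll fixes a random root $v$. When an edge $e$ first appears, the poll draws an exponential variable $E_e$ of rate 1, and from then on uses the delay $E_e/w_e$. These delays have the correct law at every time, and they change monotonically.

Let $J=\lceil\log_2(8/\epsilon)\rceil$ and $\xi_j=2^{-j}/K$ for $0\le j\le J$. Fix a time and a node $u$. Let $X_j$ indicate that $u$ belongs to the set maintained for the poll by Lemma 2 with precision $\xi_j$. Put $Y_0=X_0$ and $Y_j=X_j-X_{j-1}$.

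For $j\ge1$, the variable $Y_j$ vanishes unless $\tau<d(u,v)\le(1+\xi_{j-1})\tau$. Lemma 6 therefore gives
$$\mathbb EY_j^2\le2^{1-j},\qquad|\mathbb EX_J-I_u/n|\le2^{-J}\le\epsilon/8.$$

Estimate $\mathbb EY_j$ by its average over
$$M_j=\Theta\big(2^{-j}J^2\epsilon^{-2}\ln(nJ/\delta)\big)$$
independent polls. We have $|Y_j|\le1$ and $2^{-j}\ge\epsilon/16$. By Bernstein's inequality, the error exceeds $\epsilon/(8(J+1))$ with probability at most $\delta/(n(J+1))$. Let $\hat I_u$ be $n$ times the sum of the averages. Since $\sum_jY_j=X_J$, a union bound over levels and nodes proves the accuracy claim.

By Lemma 2, a poll at level $j$ costs $m^{1+o(1)}2^jK$. Summing over polls and levels gives the stated time. Each change to a maintained set changes one estimate. We keep the estimates in a balanced search tree, at cost $O(\log n)$ per change. ∎

Replacing $\delta$ by $\delta/m$ makes the guarantee hold at all times simultaneously.

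## 6. Tracking the Top-K Influential Nodes

The threshold reduction does not apply directly to top-$k$ tracking. Many nodes of a test network have influence $n-o(n)$, and a valid set may omit $p_i$. However, a valid set must contain every node of maximum influence. We arrange for the location of the maximum to reveal the answer.

In the line of Theorem 3, call all inner nodes *uncontrolled*. In the path line, no node is uncontrolled. All other nodes of the network are *controlled*. Let $Z$ be the number of uncontrolled nodes and $S$ the number of side nodes.

Attach $Z$ pendants to each $p_i$ and $S$ pendants to $c_{-q}$, shrinking the audience accordingly. In both constructions $qZ+S=o(n)$. So Lemma 3 and the bounds on size and in-degree still hold. Let $Q_i$ be the set of line nodes with exit $p_i$.

**Lemma 7.** *If round $i$ is positive, every node of maximum influence lies in $Q_i$.*

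*Proof.* Let $R$ be the set of controlled nodes reachable from $p_i$. We claim that on $\mathcal G$ all of $R$ is reached from $p_i$ by the deadline.

A junction $c_j\in R$ with $j\le i$ is reached along the line within $q+3i\le4q$ spacings. A junction with $j>i$ is reached through the detour, again within $4q$ spacings. In the path line, the inner nodes of $R$ lie on these same routes. Each side node or pendant in $R$ is within time $\lambda/100$ of a junction in $R$. This proves the claim, and so
$$I_{p_i}\ge(1-n^{-2})|R|>|R|-1.$$

We compare $p_i$ with the nodes outside $Q_i$.

- A pendant has influence 1. A line node with an earlier exit has influence $o(n)$ by Lemma 3.
- A line node with a later exit reaches only nodes of $R$ and uncontrolled nodes. It misses $p_i$ and its $Z$ pendants. Its influence is at most $(|R|-1-Z)+Z=|R|-1$.
- A side node reaches only nodes of $R$, uncontrolled nodes and side nodes. It misses $p_i$, its $Z$ pendants, and the $S$ pendants of $c_{-q}$. Its influence is at most $(|R|-1-Z-S)+Z+S=|R|-1$.

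Each of these nodes has smaller influence than $p_i$. ∎

**Theorem 5.** *Under OMv, the lower bounds of Theorems 2 and 3 hold for top-$k$ tracking, for every fixed $k\ge1$ and $\epsilon\in(0,1)$. The upper bound of Theorem 4 holds for top-$k$ tracking for every $k$.*

*Proof.* In a positive round, every valid set meets $Q_i$ by Lemma 7. In a negative round, Lemma 3 gives $I^k=n-o(n)$, while all nodes of $Q_i$ have influence $o(n)$. So no valid set meets $Q_i$.

Querying all of $Q_i$ therefore decides round $i$. The sets $Q_i$ are disjoint, so each test network needs at most $n$ queries. The calculations in Theorems 2 and 3 are unchanged.

For the upper bound we use the rule of [1]. Let $\hat I^k$ be the $k$-th largest estimate, and report the nodes with $\hat I_u\ge\hat I^k-\epsilon n/2$. When all estimates have error at most $\epsilon n/4$, we also have $|\hat I^k-I^k|\le\epsilon n/4$. The reported set is then valid. ∎

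## 7. Conclusions and Future Work

We studied the tracking of influential nodes under a deadline, for exponential delays and monotone streams. Under OMv and for constant error, the optimal amortized time is $n^{1/2\pm o(1)}$. Relaxed RR sets attain this bound, while exact RR sets for given sampled delays are polynomially more expensive on dense networks. For bounded in-degree, the linear dependence on the deadline cannot be improved by a polynomial factor.

Several questions remain. Our bounds match for unrestricted deadlines, and in the limit of small polynomial deadlines, but we have not determined the trade-off between these regimes. The construction suggests asking for the smallest timer with a given mean and standard deviation. We also do not know whether the factor $\epsilon^{-2}$ is necessary. Finally, the data structures of Fact 4 have large overheads, and a practical algorithm with comparable guarantees would be valuable.
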